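# Optimal Error Filters for the LMS Algorithm and the Angle Between Past and Future

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much the LMS algorithm can be accelerated, on noise-free data, by passing its error through a causal linear filter while the regressors are left unfiltered. For any finite sequence of regressors known to the designer, the smallest contraction factor of the weight error is found in closed form. When the Gram matrix of the regressors is Toeplitz with spectral density $S$, this factor increases with their number to $\rho(S)$, the largest canonical correlation between the past and the future of a process with spectrum $S$. If $\rho(S)<1$, a single time-invariant filter contracts by at most $\rho(S)$ at every length and obeys the small gain condition. A length-independent contraction is therefore possible exactly when $S$ is a Muckenhoupt $A_2$ weight. This class includes spectra of infinite eigenvalue spread, for which no constant step-size gives such a contraction.

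The same number governs transversal filters of length $M\to\infty$ with a fixed FIR error filter, provided $S$ is positive and has summable correlations. For inputs of period $M$, the infimum of the limiting convergence factors per period is exactly $\rho(S)$. For circular Gaussian inputs, and among error filters that obey the small gain condition, the least time needed to halve a white initial weight error at every frequency is $M/(1-\rho^2(S))$, up to absolute constants. No independence or slow-adaptation assumption is used.

## I. INTRODUCTION

In active noise control and in IIR modeling, the error of an adaptive filter reaches the update through a linear system. Rupp and Sayed [1] represented the resulting algorithm as a lossless forward path closed by a feedback path that contains this system. They proved robustness when the feedback gain is below one. For a given error filter, they proposed to speed up convergence by choosing the step-size that minimizes this gain.

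In this paper, the error filter is itself the design variable. We ask which error filter makes the algorithm converge fastest, and what property of the input limits the speed that can be reached.

### A. Fast Adaptive Filters

The slowness of LMS on colored inputs is usually attributed to eigenvalue spread. A filter on the error acts like a frequency-dependent step-size, so one might hope that it removes the spread. However, a causal filter cannot shape its gain without also shifting its phase. The outcome of this conflict, for regressors with stationary correlations, is

$$\text{best contraction factor}=\text{cosine of the angle between past and future}.\tag{1}$$

Theorems 1 and 2 make (1) precise for one pass over the data. Theorems 3 and 4 treat long transversal filters with periodic and Gaussian inputs. In these stationary settings, the gain over the best constant step-size can be arbitrarily large.

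### B. Relation to Earlier Work

Additional error filters were used in [2] to improve the filtered-x algorithm. Prewhitening schemes [3] filter the regressor as well as the error, and dynamic adaptation gains [4] filter the whole correction vector. None of these works optimizes over all causal error filters.

With a constant step-size, the recursion is the relaxed Kaczmarz method, or equivalently successive over-relaxation (SOR). Young [5] found the best relaxation parameter for consistently ordered matrices. The general one-pass estimates of Oswald and Zhou [6] depend on the condition number. Unrelaxed Kaczmarz iterations on stationary sequences were studied in [7].

Several of our tools are borrowed. The inner loop of Section IV is the transfer function approximation of [8], and exact time invariance for synchronous periodic inputs is familiar from [9]. We use the distance formula of Arveson and Parrott [10], [11], and the theorems of Helson and Szegő [12] and of Hunt, Muckenhoupt, and Wheeden [13]. The statistical meaning of the angle is developed in [14]. The frequency-domain optimization has the form of Helton's broadband matching problem [15]. To our knowledge, the identification (1) and the resulting optimality theorems are new.

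### C. Notation

Regressors $\mathbf u_i$ are rows, other vectors are columns, and $*$ is the conjugate transpose. The spectral, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. The variable $\zeta=e^{-j\omega}$ stands for a unit delay, $\int$ is the average over $\omega$, and $\mathcal H^p$ is the Hardy space of the disc $|\zeta|<1$. For $g=\sum g_m\zeta^m$, we write $T_N(g)=[g_{i-k}]_{i,k=0}^{N-1}$.

## II. THE FILTERED-ERROR LMS ALGORITHM

Given nonzero regressors $\mathbf u_i$ of length $M$ and data $d(i)=\mathbf u_i\mathbf w$, consider

$$\mathbf w_i=\mathbf w_{i-1}+\mathbf u_i^*y(i),\qquad y(i)=\sum_{k=0}^i f_{ik}\,e(k),\tag{2}$$

where $e(k)=d(k)-\mathbf u_k\mathbf w_{k-1}$. The step-size is absorbed into the lower triangular matrix $\mathbf F=[f_{ik}]$, so that LMS corresponds to $\mathbf F=\mu\mathbf I$. Let $\tilde{\mathbf w}_i=\mathbf w-\mathbf w_i$.

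### A. Block Description and Energy Relation

Stack $\mathbf u_0,\dots,\mathbf u_{N-1}$ into $\mathbf U$. Split the Gram matrix as $\mathbf K=\mathbf U\mathbf U^*=\mathbf L+\mathbf D+\mathbf L^*$, with $\mathbf D$ diagonal and $\mathbf L$ strictly lower triangular. Then (2) gives

$$\mathbf U\tilde{\mathbf w}_{-1}=\mathbf e+\mathbf L\mathbf y,\qquad \mathbf y=\mathbf F\mathbf e.\tag{3}$$

Consequently $\tilde{\mathbf w}_{N-1}=\boldsymbol\Psi_N\tilde{\mathbf w}_{-1}$, where

$$\boldsymbol\Psi_N=\mathbf I-\mathbf U^*\mathbf G\mathbf U,\qquad \mathbf G=(\mathbf I+\mathbf F\mathbf L)^{-1}\mathbf F.\tag{4}$$

The map $\mathbf F\mapsto\mathbf G$ is a bijection of the lower triangular matrices, with inverse $\mathbf F=\mathbf G(\mathbf I-\mathbf L\mathbf G)^{-1}$.

Only the component of the weight error in $\mathcal R=\operatorname{span}\{\mathbf u_i^*\}$ is affected by (2). We define the *contraction factor* $c(\mathbf F)$ as the norm of $\boldsymbol\Psi_N$ restricted to $\mathcal R$.

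Summing the energy changes of the individual steps gives the relation that underlies [1]:

$$\|\tilde{\mathbf w}_{-1}\|^2-\|\tilde{\mathbf w}_{N-1}\|^2=2\operatorname{Re}\mathbf y^*\mathbf e-\mathbf y^*\mathbf D\mathbf y=\|\mathbf D^{-1/2}\mathbf e\|^2-\|\mathbf P\mathbf D^{-1/2}\mathbf e\|^2.\tag{5}$$

Here $\mathbf P=\mathbf I-\mathbf D^{1/2}\mathbf F\mathbf D^{1/2}$ is the feedback matrix of [1]. The small gain condition is $\|\mathbf P\|<1$.

### B. The Limit of Step-Size Tuning

The following elementary bound serves as a benchmark.

**Lemma 1:** If $\mathbf D=r_0\mathbf I$ and $\mathbf K>0$ has condition number $\kappa$, then for every $\mu$,

$$c(\mu\mathbf I)\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof:* Assume $\mu\neq0$ and put $Y=2\operatorname{Re}(1/\mu)-r_0$. The decrease in (5) is $Y\|\mathbf y\|^2$, so we may assume $Y>0$. Choose $\tilde{\mathbf w}_{-1}\in\mathcal R$ so that $\mathbf y$ is a unit eigenvector of $\mathbf K$, with eigenvalue $\lambda$. By (3),

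$$Y+\lambda=2\operatorname{Re}\mathbf y^*\mathbf U\tilde{\mathbf w}_{-1}\le2\sqrt\lambda\,\|\tilde{\mathbf w}_{-1}\|.$$

Hence $1-c^2\le4Y\lambda/(Y+\lambda)^2$, that is, $c\ge|Y-\lambda|/(Y+\lambda)$. Apply this to the two extreme eigenvalues and minimize over $Y$. ∎

## III. OPTIMAL TIME-VARIANT FILTERS

### A. A Distance Formula

For $0\le k\le N$, define the past and the future at time $k$ by

$$\mathcal P_k=\operatorname{span}\{\mathbf u_i^*:i<k\},\qquad \mathcal F_k=\operatorname{span}\{\mathbf u_i^*:i\ge k\}.$$

Let $\boldsymbol\Pi_k$ and $\boldsymbol\Pi_k'$ be the orthogonal projectors onto $\mathcal R\ominus\mathcal P_k$ and $\mathcal R\ominus\mathcal F_k$. The cosine of two subspaces is the largest modulus of an inner product of unit vectors taken from them.

We use the following result [10], [11]. Let $\mathbf W=[\mathbf W_{ab}]$ be a block matrix, possibly with rectangular or empty blocks. Its distance in spectral norm from the block lower triangular matrices is $\max_k\|[\mathbf W_{ab}]_{a<k\le b}\|$.

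**Theorem 1:** For any regressors,

$$\min_{\mathbf F}c(\mathbf F)=\max_k\|\boldsymbol\Pi_k'\boldsymbol\Pi_k\|.\tag{6}$$

If the regressors are linearly independent, this minimum equals

$$\rho_N=\max_{0<k<N}\cos(\mathcal P_k,\mathcal F_k)<1,$$

and a filter has $c(\mathbf F)<1$ if and only if it satisfies the small gain condition.

*Proof:* Write operators on $\mathcal R$ in block form. Use the decomposition $\bigoplus_b(\mathcal P_{b+1}\ominus\mathcal P_b)$ for the domain and $\bigoplus_a(\mathcal F_a\ominus\mathcal F_{a+1})$ for the range.

The operator $\mathbf u_i^*\mathbf u_k$ has nonzero blocks only where $a\ge i$ and $b\le k$. It is therefore block lower triangular when $i\ge k$. Conversely, a vector in the $a$th range summand is a combination of the $\mathbf u_i^*$ with $i\ge a$, and a vector in the $b$th domain summand is a combination of the $\mathbf u_k^*$ with $k\le b$. Thus $\mathbf U^*\mathbf G\mathbf U$ runs through exactly the block lower triangular operators. The $k$th corner of the identity is $\boldsymbol\Pi_k'\boldsymbol\Pi_k$, and (6) follows from (4) and the distance formula.

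For independent regressors, $\mathcal P_k$ and $\mathcal F_k$ are complementary in $\mathcal R$. The oblique projector onto $\mathcal P_k$ along $\mathcal F_k$ has norm $(1-\cos^2(\mathcal P_k,\mathcal F_k))^{-1/2}$. Its adjoint is the oblique projector associated with the two orthogonal complements, so the two pairs have the same cosine. Finally, (3) shows that $\tilde{\mathbf w}_{-1}\mapsto\mathbf e$ is a bijection of $\mathcal R$ onto $\mathbb C^N$. The last claim now follows from (5). ∎

### B. Interpretation

Suppose that the initial error is orthogonal to the first $k$ regressors. The algorithm then sees no error before time $k$, and afterward it can move only within $\mathcal F_k$. Each $k$ thus imposes a limit on the contraction, and Theorem 1 says that there is no other obstruction.

The optimal $\mathbf F$ may depend on all the regressors. We show next that, when their correlations are stationary, one fixed filter does asymptotically as well.

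## IV. OPTIMAL TIME-INVARIANT FILTERS

Let $S\ge0$ be integrable and not almost everywhere zero, with Fourier series $\sum r(m)\zeta^m$. Write $r_0=r(0)$. In this section we assume that

$$\mathbf K=T_N(S).\tag{7}$$

The Gram matrix has this form, for example, while a finite pulse travels inside a delay line. It is also the limit, as $M\to\infty$, of the normalized Gram matrix of a transversal filter with an ergodic input of spectrum $S$.

Since $T_N(S)>0$, the regressors are independent. By shift invariance, $\rho_N$ increases to

$$\rho(S)=\sup\Big|\int\bar p\,f\,S\Big|.$$

The supremum is over finite sums $p=\sum_{k<0}p_k\zeta^k$ and $f=\sum_{k\ge0}f_k\zeta^k$ of unit norm in $L^2(S)$. This is the largest canonical correlation between past and future.

### A. The Effective Step-Size

Put $S_+(\zeta)=\sum_{m\ge1}r(m)\zeta^m$. Inside the disc, $r_0+2\operatorname{Re}S_+$ is the Poisson integral of $S$. For a causal filter $F(\zeta)$, the matrices in (4) are $\mathbf F=T_N(F)$, $\mathbf L=T_N(S_+)$, and $\mathbf G=T_N(G)$, where $G=F/(1+FS_+)$. On the unit circle define

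$$H=SG,\qquad \beta=1-|1-H|^2,\qquad \delta(F)=\operatorname*{ess\,sup}|1-H|.$$

We think of $H(\omega)$ as a normalized step-size at frequency $\omega$. Using $2\operatorname{Re}S_+=S-r_0$, we obtain

$$|1+FS_+|^2\,\beta=\frac S{r_0}\left(1-|1-r_0F|^2\right).\tag{8}$$

It is convenient to design the function $\Xi=1/G$ first.

**Lemma 2:** Let $\Xi\in\mathcal H^1$ satisfy $|1-S/\Xi|\le\delta<1$ almost everywhere. Then $F=1/(\Xi-S_+)$ is analytic and satisfies $|1-r_0F|<1$ in the open disc. Moreover, $c(T_N(F))\le\delta$ for every $N$.

*Proof:* The hypothesis implies $S>0$ and $\operatorname{Re}\Xi\ge S/(1+\delta)>S/2$ almost everywhere. Taking Poisson integrals gives $\operatorname{Re}(\Xi-S_+)>r_0/2$ in the disc, which is the first claim.

Let $\tilde{\mathbf w}_{-1}=\mathbf U^*\mathbf a$, and identify $\mathbf a$ and $\mathbf y$ with polynomials $a(\zeta)$ and $y(\zeta)$. By (3), $\mathbf U\tilde{\mathbf w}_{-1}=T_N(\Xi)\mathbf y$. Since $\tilde{\mathbf w}_{N-1}=\tilde{\mathbf w}_{-1}-\mathbf U^*\mathbf y$,

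$$\|\tilde{\mathbf w}_{-1}\|^2-\|\tilde{\mathbf w}_{N-1}\|^2=\int(2\operatorname{Re}\Xi-S)|y|^2\ge(1-\delta^2)\int\frac{|\Xi y|^2}S.$$

On the other hand, $\|\tilde{\mathbf w}_{-1}\|^2$ equals both $\int S|a|^2$ and $\int\bar a\,\Xi y$. The Cauchy–Schwarz inequality then gives $\|\tilde{\mathbf w}_{-1}\|^2\le\int|\Xi y|^2/S$. ∎

### B. The Optimal Filter

We need two classical facts.

i) If $\rho(S)<1$, then $S=|h|^2$ for an outer function $h\in\mathcal H^2$, and $\rho(S)=\min_{\phi\in\mathcal H^\infty}\|\bar h/h-\phi\|_\infty$ [12].

ii) We have $\rho(S)<1$ if and only if $S$ is an $A_2$ weight [12], [13]. This means that the product of the averages of $S$ and of $1/S$ over an arc is bounded uniformly over all arcs.

**Theorem 2:** Assume (7), and write $\rho=\rho(S)$.

a) The best contraction factor over all causal filters, time-variant or not, increases to $\rho$ as $N\to\infty$. It stays bounded away from one if and only if $S\in A_2$.

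b) If $\rho<1$, let $h$ and a minimizer $\phi$ be as in i). The time-invariant filter

$$F_\star=\Big[\frac{\phi h^2}{1-\rho^2}-S_+\Big]^{-1}\tag{9}$$

belongs to $\mathcal H^\infty$. For every $N$, it satisfies the small gain condition and has $c(T_N(F_\star))\le\rho$.

*Proof:* Part a) follows from Theorem 1 and ii). For b), put $\Xi_\star=\phi h^2/(1-\rho^2)\in\mathcal H^1$ and $z=\phi h^2/S$. Then $|1-z|=|\bar h/h-\phi|\le\rho$. The identity

$$|z-(1-\rho^2)|^2-\rho^2|z|^2=(1-\rho^2)\left(|1-z|^2-\rho^2\right)\tag{10}$$

shows that $|1-S/\Xi_\star|\le\rho$. Now apply Lemma 2 and the last statement of Theorem 1. ∎

The small gain condition was not imposed in the optimization. The optimal filter satisfies it automatically, so the $l_2$-stability theorem of [1] applies to (9).

### C. FIR Filters

From now until the end of Section V, we assume that

$$\sum_m|r(m)|<\infty\quad\text{and}\quad S(\omega)>0\ \text{ for all }\omega.\tag{11}$$

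Call an FIR filter *robust* if $\max_{|\zeta|=1}|1-r_0F|<1$. This is condition (31) of [1]. For such a filter, $\operatorname{Re}(1/F)>r_0/2$ on the closed disc. Hence $1+FS_+$ has no zeros there, and $\delta(F)<1$ by (8).

**Lemma 3:** The infimum of $\delta(F)$ over robust FIR filters is $\rho(S)<1$. A robust constant $F$ has $\delta(F)\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=\max S/\min S$.

*Proof:* Lemma 2 with $\Xi=1/F+S_+$ gives $c(T_N(F))\le\delta(F)$ for all $N$. Both lower bounds follow, from Theorem 2 and Lemma 1, because the condition number of $T_N(S)$ tends to $\kappa$.

For the converse, note that $|(1-\rho^2)\Xi_\star-S|\le\rho S$. By convexity, the Fejér means $\Xi_n$ and $S_n$ obey the same inequality, so (10) gives $|1-S_n/\Xi_n|\le\rho$. Since $S_n\to S$ uniformly, $|1-S/\Xi_n|\le\rho+o(1)$.

For large $n$, the filter $1/(\Xi_n-S_+)$ is therefore continuous on the closed disc and satisfies $|1-r_0F|<1$ there. A sufficiently close polynomial approximation is robust and has nearly the same $\delta$. ∎

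## V. LONG TRANSVERSAL FILTERS

We now let the algorithm run continuously, with shift-structured regressors and a fixed FIR error filter.

### A. Periodic Inputs

Let $\mathbf u_i=[u(i),\dots,u(i-M+1)]$, where $u$ has period $M$ and

$$\Big|\sum_{i=0}^{M-1}u(i)e^{-j2\pi\ell i/M}\Big|^2=S(2\pi\ell/M),\qquad 0\le\ell<M.$$

The phases of the tones are arbitrary. The worst-case convergence factor per period is

$$\sigma_M(F)=\sup_{\tilde{\mathbf w}_{-1}}\ \limsup_{i\to\infty}\|\tilde{\mathbf w}_i\|^{M/i}.$$

**Theorem 3:** Assume (11). If $F$ is a robust FIR filter, then $\sigma_M(F)\to\delta(F)$ as $M\to\infty$. For every other FIR filter, $\liminf_M\sigma_M(F)\ge1$. Consequently,

$$\inf_{F\ \mathrm{FIR}}\ \liminf_{M\to\infty}\sigma_M(F)=\rho(S).$$

*Proof:* See Appendix A. ∎

### B. Gaussian Inputs

Let $u$ be a zero-mean, stationary, circular complex Gaussian process with spectrum $S$, and take

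$$\mathbf u_i=M^{-1/2}[u(i),\dots,u(i-M+1)].$$

The scaling amounts to a step-size $1/M$. Let $\tilde{\mathbf w}_{-1}$ be independent of $u$, with zero mean and identity covariance. For a trigonometric polynomial $g$ with $\int|g|^2=1$, define the learning curve

$$J_{M,g}(t)=\mathsf E\min\Big\{1,\ \tfrac1M\big\|T_M(g)\boldsymbol\Psi_{\lfloor tM\rfloor}\big\|_F^2\Big\}.$$

The second entry is the mean-square weight error per tap after $tM$ steps, given the input and weighted in frequency by $|g|^2$. For robust filters, the truncation at one acts only on an event whose probability tends to zero.

Let $\tau(F)$ be the infimum of the times $t$ for which $\limsup_MJ_{M,g}(t)\le1/2$ for every $g$. Thus $M\tau(F)$ is the number of steps needed to halve the error at every frequency.

**Theorem 4:** Assume (11). Let $F$ be a robust FIR filter and put $\beta_0=1-\delta^2(F)$. For all $t>0$ and all $g$,

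$$1-t\int|g|^2\beta\ \le\ \liminf_{M\to\infty}J_{M,g}(t)\ \le\ \limsup_{M\to\infty}J_{M,g}(t)\ \le\ 14\,(\beta_0t)^{-1/5}.\tag{12}$$

Hence $1/(2\beta_0)\le\tau(F)\le C/\beta_0$ for an absolute constant $C$, and

$$\frac1{2(1-\rho^2(S))}\le\inf_{F\text{ robust FIR}}\tau(F)\le\frac C{1-\rho^2(S)}.$$

*Proof:* The bounds (12) are derived in Appendix B. Concentrating $|g|^2$ near a minimum of $\beta$ gives the lower bound on $\tau(F)$. The upper bound holds with $C=28^5$. The last statement follows from Lemma 3. ∎

We have not tried to optimize the constants or the exponent $1/5$. What matters here is that they depend on neither $S$ nor $F$.

## VI. EXAMPLES

*1) Power-Law Spectra:* Let $S=|1-a\zeta|^\gamma$, with $0<a\le1$ and $0<|\gamma|<1$. Choose

$$\Xi=(1-a\zeta)^\gamma/\cos(\pi\gamma/2).$$

Then $S/\Xi$ has modulus $\cos(\pi\gamma/2)$, and its phase is at most $\pi|\gamma|/2$ in absolute value. Lemma 2 therefore provides an explicit filter with

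$$c\le\sin(\pi|\gamma|/2)\qquad\text{for all }a\text{ and }N.$$

For $a=1$, testing $T_N(S)$ on the constant vector shows that its condition number is at least of order $N^{|\gamma|}$. By Lemma 1, every constant step-size then has $c\ge1-O(N^{-|\gamma|/2})$. For $|\gamma|=1/2$, the filter achieves $c\le1/\sqrt2$ at every length, while the best step-size has $c\to1$.

For $a<1$, assumption (11) holds with $\kappa=((1+a)/(1-a))^{|\gamma|}$. With Gaussian input, every robust constant step-size has $\tau\ge\sqrt\kappa/8$, which is unbounded as $a\to1$. The infimum over robust FIR filters is at most $C/\cos^2(\pi\gamma/2)$, whatever the value of $a$.

*2) A First-Order Moving Average:* Let $h=1+b\zeta$ with $0<b<1$. Since

$$\bar h/h=b\bar\zeta+(1-b^2)/(1+b\zeta),$$

we have $\rho=b$, and (9) gives $F_\star=1$. The normalized step-size is $r_0F_\star=1+b^2$, which is the large-$N$ value of Young's parameter [5]. In this case no error filter improves on over-relaxation as $N\to\infty$.

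The choice $F=1/r_0$ makes the feedback gain zero, but it has $\delta=b/(1-b+b^2)>b$. For colored inputs, the smallest feedback gain therefore need not give the fastest convergence.

## VII. CONCLUDING REMARKS

A constant step-size is limited by the eigenvalue spread of the input. A causal error filter is limited instead by the angle between past and future. The optimum is exact for Toeplitz Gram matrices and, in the long-filter limit, for inputs whose period is the filter length. For Gaussian inputs it has been determined only up to absolute constants, and only among robust FIR filters.

The design requires the input spectrum, and we have not optimized the response to measurement noise. Theorems 3 and 4 keep the error filter fixed as $M$ grows. They do not cover filters whose order grows with $M$.

## APPENDIX A
## PROOF OF THEOREM 3

The inner products are $\mathbf u_i\mathbf u_k^*=r_M(i-k)$, where $r_M(m)=\sum_\ell r(m+\ell M)$. Any $M$ consecutive regressors form a nonsingular matrix. Hence the generating function of $\mathbf u_i\tilde{\mathbf w}_{-1}$ is $p(\zeta)/(1-\zeta^M)$, where $p$ can be any polynomial of degree below $M$. By (3), the generating function of $e(i)$ is $p/\chi_M$, with

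$$\chi_M=1-\zeta^M+F\,\ell_M,\qquad \ell_M=\sum_{m=1}^Mr_M(m)\zeta^m.$$

The sequences $e(i)$ and $\tilde{\mathbf w}_i$ have the same exponential rate. Indeed, $e(i)=\mathbf u_i\tilde{\mathbf w}_{i-1}$, and $\tilde{\mathbf w}_{i-1}$ is recovered from the $M$ equations

$$\mathbf u_k\tilde{\mathbf w}_{i-1}=e(k)+\sum_{i\le l<k}r_M(k-l)y(l),\qquad i\le k<i+M.$$

Thus $\sigma_M$ is the largest value of $|\zeta|^{-M}$ over the zeros of $\chi_M$.

For $1\le m\le M$ we have $r_M(m)=r(m)+r(m-M)$, up to errors whose absolute sum tends to zero. Put $A=1+FS_+$ and $\zeta=e^{-j\omega+s/M}$. Dominated convergence gives, uniformly in $\omega$ and in bounded complex $s$,

$$\chi_M(\zeta)=A(\omega)-\zeta^M(A-FS)(\omega)+o(1).\tag{13}$$

Fix $\omega$ with $A(\omega)\ne0$. Shift $s$ by a bounded imaginary amount so that $\zeta^M=e^s$. Then (13) converges to $A(\omega)[1-e^s(1-H(\omega))]$, and Hurwitz's theorem yields

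$$\liminf_M\sigma_M\ge|1-H(\omega)|.\tag{14}$$

Suppose that $F$ is not robust, so that $|1-r_0F|\ge1$ at some $\omega$. If $A(\omega)\neq0$, then $|1-H(\omega)|\ge1$ by (8). If $A(\omega)=0$, then $F(\omega)\ne0$. The function $A$ is analytic in the disc, continuous on its closure, and equal to one at the origin, so it vanishes on no arc. Hence $|1-H|$ is unbounded near $\omega$. In both cases (14) gives $\liminf\sigma_M\ge1$.

Suppose that $F$ is robust. In the open disc, $\operatorname{Re}[\ell_M/(1-\zeta^M)]\ge-r_M(0)/2$, because $r_M$ is a positive definite sequence. Also $r_M(0)\to r_0$, while $\operatorname{Re}(1/F)$ exceeds $r_0/2$ by a fixed margin. For large $M$, therefore, $\chi_M$ has no zeros in the open disc.

Since $A$ is bounded away from zero, (13) shows that any zero with $1\le|\zeta|\le e^{b/M}$ satisfies $|\zeta|^{-M}\le\delta(F)+o(1)$. Thus $\limsup\sigma_M\le\max\{\delta(F),e^{-b}\}$ for every $b>0$. Together with (14), this gives $\sigma_M\to\delta(F)$. Lemma 3 completes the proof.

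## APPENDIX B
## DERIVATION OF THE BOUNDS (12)

Write $u=h*x$, where now $h=\sqrt S$ and the $x(i)$ are independent standard circular Gaussian variables. Form rows $\mathbf x_i$ from $x$ in the same way that $\mathbf u_i$ is formed from $u$. Fix $t$ and $g$, put $N=\lfloor tM\rfloor$ and $\mathbf T=T_M(g)$, and divide time into blocks of length $B$.

By the ergodic theorem and the Gaussian tail bound, there are numbers $\eta_M\to0$ and events $\mathcal A_M$, with probabilities tending to one, on which the following hold.

- For $0\le i,k<N$ with $|i-k|\le B$, the products $\mathbf u_i\mathbf u_k^*$, $\mathbf u_i\mathbf x_k^*$, and $\mathbf x_i\mathbf x_k^*$ are within $\eta_M$ of their means.
- For $-M\le i<N$, we have $|x(i)|\le M^{1/4}$.

We work on $\mathcal A_M$. The symbols $o(1)$, $o(B)$, and $o(M)$ refer to letting first $M\to\infty$ and then $B\to\infty$, uniformly over the blocks and over $\mathcal A_M$.

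We use the standard fact [16] that, for continuous $a$ and $a'$,

$$\|T_B(a)T_B(a')-T_B(aa')\|_1=o(B).\tag{15}$$

(For trigonometric polynomials the difference has bounded rank and norm. The general case follows by uniform approximation.)

*Step 1: Reduction to white regressors.* For large $M$, robustness gives $2\operatorname{Re}F\ge(r_0+\eta_M)|F|^2$ on the circle. Since $T_N(F)^*T_N(F)\le T_N(|F|^2)$, relation (5) shows that $\boldsymbol\Psi_N$ is a contraction. In particular, the truncation in $J_{M,g}$ is inactive on $\mathcal A_M$.

Now clear the memory of $F$ at the start of each block. The transition matrix of each block is a contraction for the same reason. Clearing changes $\mathbf F$, and hence $\mathbf G=(\mathbf F^{-1}+\mathbf L)^{-1}$ and $\boldsymbol\Psi_N$, by a matrix of rank $O(M/B)$. Discarding an incomplete last block changes $\boldsymbol\Psi_N$ by rank at most $B$. Up to $o(M)$ in trace norm, $\boldsymbol\Psi_N$ is thus the product of the block transitions $\mathbf I-\mathbf U_b^*\mathbf G_b\mathbf U_b$. Here $\mathbf G_b\to T_B(G)$ as $M\to\infty$.

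Let $\mathbf X_b$ stack the rows $\mathbf x_i$ of block $b$. Put $\boldsymbol\Lambda_b=(\mathbf X_b\mathbf X_b^*)^{-1/2}$, which tends to $\mathbf I$. The matrix $\mathbf V_b=\boldsymbol\Lambda_b\mathbf X_b$ has orthonormal rows. Define

$$\mathbf A_b=\mathbf I-\mathbf V_b^*T_B(H)\mathbf V_b.$$

Then

$$\mathbf I-\mathbf A_b^*\mathbf A_b=\mathbf V_b^*\mathbf Q\mathbf V_b,\qquad \mathbf Q=\mathbf I-T_B(1-H)^*T_B(1-H)\ge\beta_0\mathbf I.\tag{16}$$

Since $\mathbf U_b\mathbf U_b^*\to T_B(S)$ and $\mathbf U_b\mathbf V_b^*\to T_B(h)$,

$$\|\mathbf U_b-T_B(h)\mathbf V_b\|_F^2\to\operatorname{tr}\big[T_B(S)-T_B(h)T_B(h)^*\big]=o(B).$$

The spectral norms of $\mathbf U_b$ and $\mathbf G_b$ are bounded independently of $B$ for large $M$. By the Cauchy–Schwarz inequality and (15), the $b$th block transition differs from $\mathbf A_b$ by $o(B)$ in trace norm. Telescoping the products of contractions, we may replace $\boldsymbol\Psi_N$ by the product of the $\mathbf A_b$, at a cost of $o(M)$ in trace norm and hence in $\|\mathbf T\boldsymbol\Psi_N\|_F^2$.

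*Step 2: Frequency weighting.* By the shift structure, $\mathbf X_b\mathbf T$ and $T_B(g)\mathbf X_b$ agree outside a bounded number of rows and columns. The exceptional rows have bounded norm, and the exceptional columns have entries $O(M^{-1/4})$. Hence

$$\|\mathbf V_b\mathbf T-T_B(g)\mathbf V_b\|_F^2=o(B),\tag{17}$$

and the same holds with $\bar g$ in place of $g$. With (15), this gives $\|\mathbf T\mathbf A_b-\mathbf A_b\mathbf T\|_1=o(B)$.

Put $\mathbf Z_b=\mathbf T\mathbf A_b\cdots\mathbf A_1$ and $\mathbf Z_0=\mathbf T$. Then

$$\mathbf Z_b\mathbf Z_b^*\le\mathbf T\mathbf T^*,\qquad \|\mathbf Z_b-\mathbf A_b\mathbf Z_{b-1}\|_1=o(B).\tag{18}$$

*Step 3: The lower bound.* By (15)–(18),

$$\begin{aligned}\|\mathbf Z_{b-1}\|_F^2-\|\mathbf Z_b\|_F^2&=\|\mathbf Q^{1/2}\mathbf V_b\mathbf Z_{b-1}\|_F^2+o(B)\\&\le\|\mathbf Q^{1/2}\mathbf V_b\mathbf T\|_F^2+o(B)=B\int|g|^2\beta+o(B).\end{aligned}$$

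Sum over the blocks and use $\|\mathbf T\|_F^2=M+o(M)$. This proves the first inequality of (12). The first line also shows that $\|\mathbf Z_b\|_F^2$ is nonincreasing, up to a total error of $o(M)$.

*Step 4: The loss over an epoch.* Fix $s>0$, and consider an epoch of $\lfloor sM/B\rfloor$ consecutive blocks. It contains $s'M$ samples, where $s'\le s$ and $s'\to s$. Number its blocks from one, and let $\mathbf Z$ be the matrix of Step 2 at its start.

Put $\mathbf Z_0'=\mathbf Z$, $\mathbf Z_b'=\mathbf A_b\mathbf Z_{b-1}'$, and $\mathbf E_b=\mathbf V_b\mathbf Z_{b-1}'$. Stack the $\mathbf E_b$ into $\mathbf E$ and the $\mathbf X_b$ into $\mathbf X$. By (16) and (18), the squared Frobenius norm of the matrix of Step 2 falls during the epoch by at least

$$\beta_0\|\mathbf E\|_F^2-o(M).\tag{19}$$

Unrolling the recursion gives

$$\mathbf X_b\mathbf Z=\boldsymbol\Lambda_b^{-1}\mathbf E_b+\sum_{a<b}\mathbf X_b\mathbf X_a^*\boldsymbol\Lambda_aT_B(H)\mathbf E_a.$$

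Let $\boldsymbol\Gamma$ be the strictly block lower triangular part of $\mathbf X\mathbf X^*$. Take the Frobenius inner product of the last identity with $\mathbf X\mathbf Z$. Using $\|T_B(H)\|\le2$ and $\mathbf Z\mathbf Z^*\le\mathbf T\mathbf T^*$, we get, for large $M$,

$$\|\mathbf X\mathbf Z\|_F^2\le3\|\mathbf E\|_F\big(\|\mathbf X\mathbf T\|_F+\|\boldsymbol\Gamma^*\mathbf X\mathbf T\|_F\big).\tag{20}$$

We also have

$$\|\mathbf X\mathbf Z\|_F^2\ge s'\|\mathbf Z\|_F^2-\|\mathbf Z\|_F\,\|(\mathbf X^*\mathbf X-s'\mathbf I)\mathbf T\|_F.\tag{21}$$

Both inequalities hold for each realization, so the dependence between $\mathbf Z$ and $\mathbf X$ plays no role.

*Step 5: Moments.* Let $\mathbf W$ be any one of $\mathbf X$, $\mathbf X^*\mathbf X-s'\mathbf I$, and $\boldsymbol\Gamma^*\mathbf X$. The substitution $x(i)\mapsto e^{j\theta i}x(i)$ preserves the distribution of $x$ and conjugates $\mathbf W^*\mathbf W$ by $\operatorname{diag}(e^{j\theta m})$. Therefore $\mathsf E\,\mathbf W^*\mathbf W$ is diagonal. The diagonal entries of $\mathbf T\mathbf T^*$ are at most one, so

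$$\mathsf E\|\mathbf W\mathbf T\|_F^2\le\mathsf E\|\mathbf W\|_F^2.$$

The right side equals $s'M$ in the first two cases. For $\mathbf X^*\mathbf X-s'\mathbf I$, this is because each of its $M^2$ entries has mean zero and variance $s'/M$.

In the third case, every monomial in the $x(i)$ and their conjugates has nonnegative expectation. Adding terms can thus only increase the expectation, and

$$\mathsf E\|\boldsymbol\Gamma^*\mathbf X\|_F^2\le\mathsf E\operatorname{tr}(\mathbf X\mathbf X^*)^3\le6(1+s)^4M.$$

For the last inequality, embed $\mathbf X$ in a Gaussian circulant of order $(1+s')M$. Its eigenvalues are circular Gaussian with variance $1+s'$, and passing to a submatrix does not increase the singular values.

*Step 6: The upper bound.* Let $\epsilon=14(\beta_0t)^{-1/5}$. We may assume $\epsilon<1$. Take $s=5/\epsilon$, and write $\langle\mathbf W\rangle^2=M^{-1}\mathsf E[1_{\mathcal A_M}\|\mathbf W\|_F^2]$.

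Let $p=\langle\mathbf Z\rangle^2$ at the start of an epoch. Taking expectations in (20) and (21), and using Step 5 and the Cauchy–Schwarz inequality, we obtain

$$s'p-\sqrt{s'p}\ \le\ \langle\mathbf X\mathbf Z\rangle^2\ \le\ 12(1+s)^2\langle\mathbf E\rangle.$$

If $p\ge\epsilon$, then $s'p\ge4$ for large $M$, and the left side is at least $2$. Since $1+s\le6/\epsilon$, it follows that $\langle\mathbf E\rangle\ge\epsilon^2/216$. By (19), the epoch reduces $p$ by at least $\beta_0\epsilon^4/216^2-o(1)$.

The horizon contains at least

$$\lfloor t/s\rfloor=\Big\lfloor\frac{14^5}{5\beta_0\epsilon^4}\Big\rfloor\ge\frac{2\cdot216^2}{\beta_0\epsilon^4}$$

complete epochs, and initially $p\le1$. Hence $p<\epsilon$ at the start of some epoch. By Step 3, it remains below $\epsilon+o(1)$ afterward. The complement of $\mathcal A_M$ contributes $o(1)$ to $J_{M,g}$, which proves the last inequality of (12).
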